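# The Price of Limited Re-Planning in Multi-LLM Query Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline multi-LLM query planning fixes every query before any response is seen. We ask what this commitment can cost, and how much of the loss is recovered by querying in $k$ rounds. The setting has $L$ labels, known and conditionally independent response distributions on finite alphabets, a hard budget, and a common statewise error tolerance $\alpha\le 1/4$. We determine the worst-case ratio, over all finite collections of models, between the optimal $k$-round budget and the optimal fully adaptive budget. The result holds for all $k$, $L$ and $\alpha$ simultaneously, up to factors polylogarithmic in $L$ alone. With $\lambda=\log(1/\alpha)$, the ratio is $\widetilde\Theta(1+T_k/k)$, where $T_k$ is an explicit minimum of $k+1$ power laws in $L$ and $\lambda$. For example, $T_2=\min\{L^{1/2}\lambda^{3/4},\,L^{2/3}\lambda^{1/2},\,L^{4/3}\}$. It follows that $\widetilde\Theta(\min\{L,\lambda\})$ rounds are necessary and sufficient to come within a polylogarithmic factor of full adaptivity on every instance. The upper bounds allow arbitrary costs and likelihood ratios. The lower bounds use unit costs and exponentially many models. All bounds concern query cost, not running time.

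*Keywords: large language models, query optimization, adaptivity gap, active hypothesis testing*

## 1 Introduction

A system that classifies a case by consulting several large language models (LLMs) must decide both what to ask and when. It can send all queries at once, which is fast. It can also wait for each response before choosing the next query, which is slow but avoids paying to separate labels that have already been ruled out. Between these extremes lie pipelines with a few stages, such as a screening step followed by calls to specialist models.

Dean et al. (2026) formulate the first option as an optimization problem. They seek the cheapest offline plan whose error is small under every ground-truth label, and they approximate it through a Chernoff surrogate when the tolerance is small. Their benchmark is the best offline plan. With two labels, this restriction loses nothing in the error exponent (Hayashi 2009). With three labels, it can already be strictly suboptimal (Nitinawarat et al. 2013).

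These facts do not say how large the loss can be. Nor do they say whether one or two chances to revise the plan remove it, or whether a stricter reliability target makes revision more valuable. **We therefore study two questions:**

*(i) How much more can a $k$-round policy cost than a fully adaptive one at the same statewise reliability?*

*(ii) How many rounds are needed before this difference essentially disappears?*

### 1.1 Our Main Results and Contributions

We keep the response model of Dean et al. (2026), use a common tolerance $\alpha\le1/4$, and require the budget to hold on every sample path. Let $G_k(L,\alpha)$ be the worst-case ratio in question (i), and let $\lambda=\log(1/\alpha)$.

**The trade-off among rounds, cost and reliability.** Theorem 4 shows that $G_k(L,\alpha)=\widetilde\Theta(1+T_k/k)$, where

$$
T_k=\min\Big\{L^{2^k/(2^k-1)},\ \min_{1\le i\le k}\big(L\,\lambda^{\,k-i+1-2^{-i}}\big)^{1/(k-i+2-2^{1-i})}\Big\}. \tag{1}
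$$

The hidden factors are powers of $\log L$. They do not depend on $\alpha$, $k$, the costs or the number of models.

| Rounds | Worst-case ratio, up to powers of $\log L$ |
|---|---|
| $1$ | $\min\{L\lambda^{1/2},\ L^2\}$ |
| $2$ | $\min\{L^{1/2}\lambda^{3/4},\ L^{2/3}\lambda^{1/2},\ L^{4/3}\}$ |
| $3$ | $\min\{L^{1/3}\lambda^{5/6},\ L^{2/5}\lambda^{7/10},\ L^{4/7}\lambda^{1/2},\ L^{8/7}\}$ |
| $k\ge\log_2L$ | $1+\min\{L,\lambda\}/k$ |

The last row answers question (ii). At a constant tolerance, logarithmically many rounds come within a polylogarithmic factor of full adaptivity. At very small tolerances, the same guarantee can require nearly $L$ rounds.

**Policies that attain the trade-off.** With few rounds, each round combines a convex design, which confines the true label to a small neighborhood, with a sparse tournament among neighbors (Theorem 2). With many rounds, the main step is a compression result. Every adaptive policy can be replaced by one with $O(\lambda\log L)$ rounds, the same tolerance, and $O(\log L)$ times the budget (Theorem 3).

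**Matching hard instances.** Our lower bound (Theorem 1) uses models that usually answer a threshold question but occasionally rule out a pseudorandom set of labels. An adaptive policy benefits from either kind of response. A batch of queries can instead receive the same information many times, and a small tolerance forces the planner to budget for that event.

### 1.2 Notations

Logarithms are natural unless a base is shown. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $\widetilde\Theta(\cdot)$ also hides fixed powers of $\log L$. For nonnegative vectors, $h^2(q,p)=\sum_x(\sqrt{q(x)}-\sqrt{p(x)})^2$. We write $a^+=\max\{a,0\}$, and $e_m$ for the $m$th unit vector.

## 2 Literature Review

**Multi-LLM systems.** Our starting point is the offline problem of Dean et al. (2026). Cascades (Chen et al. 2023) and classifier circuits (Khalaf et al. 2026) let later calls depend on earlier responses. Li et al. (2026) show that two LLMs suffice asymptotically for sequential binary classification under an expected-cost objective. We use a hard budget, which is the guarantee that an offline plan provides.

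**Active hypothesis testing.** The subject goes back to Chernoff (1959). Hayashi (2009), Nitinawarat et al. (2013) and Naghshvar and Javidi (2013) compare adaptive and non-adaptive error exponents on a fixed instance. Komiyama et al. (2022) approach the optimal fixed-budget exponent with a number of batches that grows with the number of arms. Vijayan (2025) expresses that exponent as the value of a differential game. Gan et al. (2021) approximate the optimal expected cost under a separation assumption. To our knowledge, earlier work does not determine the worst-case ratio as a joint function of $k$, $L$ and $\alpha$.

**Search in rounds.** Two classical rates appear at the boundary of (1). The rate $L^{1/k}$ is familiar from noiseless search and from stochastic covering with limited adaptivity (Agarwal et al. 2019, Ghuge et al. 2021). The rate $L^{2^k/(2^k-1)}$ is the number of comparisons needed to find a maximum in $k$ rounds (Valiant 1975, Häggkvist and Hell 1980). We borrow the tournament idea from the latter work.

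**Techniques.** Lemma 2 runs a policy against reference responses, as in extended teaching dimension arguments (Hegedüs 1995) and decision–estimation lower bounds (Foster et al. 2021). Lemma 5 uses the function of Gallager (1965) and the center of Sibson (1969). Potentials defined on pairs of hypotheses appear in Golovin et al. (2010).

## 3 Model and Preliminary Analysis

An *instance* has a label set $\mathcal Y$ of size $L\ge2$ and finitely many models. Model $m$ has a cost $c_m>0$, a finite alphabet, and strictly positive response distributions $p_{m,y}=p_m(\cdot\mid y)$. Given the true label, each query returns a fresh independent draw. Every pair of labels is distinguished by some model. A plan $r$ queries model $m$ exactly $r_m$ times and costs $C(r)=\sum_mc_mr_m$. Throughout, $0<\alpha\le1/4$, so $\lambda=\log(1/\alpha)>1$.

**Definition 1 (Policies with limited rounds).** A *$k$-round policy* executes at most $k$ plans in succession and then outputs a label. Each choice may depend on earlier responses and on a random seed. Its *budget* is its largest total cost over all seeds and responses. Let $\mathrm{OPT}_k(\alpha)$ be the least budget of a $k$-round policy whose error probability satisfies $P_e(y)\le\alpha$ for every label $y$. Put $\mathrm{OPT}_\infty(\alpha)=\min_k\mathrm{OPT}_k(\alpha)$ and

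$$
G_k(L,\alpha)=\sup\frac{\mathrm{OPT}_k(\alpha)}{\mathrm{OPT}_\infty(\alpha)},
$$

where the supremum is over all instances with $L$ labels.

Dean et al. (2026) fix the decision rule to be maximum a posteriori (MAP). With a uniform prior, their optimum lies between $\mathrm{OPT}_1(\alpha)$ and $\mathrm{OPT}_1(\alpha/L)$, because MAP minimizes the average error. Repetition and plurality voting give $\mathrm{OPT}_1(\alpha/L)=O(\log L)\,\mathrm{OPT}_1(\alpha)$. The two offline problems therefore agree at the precision of this paper.

We will see that one round can shrink $s$ candidates to $t$ at a relative cost of about

$$
\psi(s,t)=\min\big\{s^2/t,\ s\sqrt{\lambda/t},\ \lambda s/t\big\}.
$$

Solving $\psi(s,t)=T$ for $s$ gives

$$
g_T(t)=\max\big\{\sqrt{Tt},\ T\sqrt{t/\lambda},\ Tt/\lambda\big\}.
$$

**Lemma 1 (The recursion behind $T_k$).** The number $T_k$ in (1) is the unique $T$ for which the $k$-fold iterate of $g_T$ maps $1$ to $L$. Moreover,

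$$
\min\{L,\lambda\}\le T_k\le L^{1/k}\min\{L,\lambda\}.
$$

### 3.1 Hardness Result

Our first theorem applies to every $k$-round policy, whatever its decision rule or computing power. All proofs appear in the appendices.

**Theorem 1 (Lower bound).** For all $L\ge2$, $k\ge1$ and $\alpha\le1/4$, there is a unit-cost instance with

$$
\frac{\mathrm{OPT}_k(\alpha)}{\mathrm{OPT}_\infty(\alpha)}=\Omega\Big(\frac{T_k}{k\log^2L}\Big).
$$

The hard instances have one model for each candidate set, and every response rules out a fixed fraction of that set. A policy must handle transcripts containing about $\lambda/\log L$ rare responses, because these transcripts have probability above $\alpha$.

Consider a batch of $T$ queries on $s$ candidates, and ignore logarithms. An adversary can use the rare responses to protect an interval containing a fraction $\min\{1,\lambda/T\}$ of the candidates. By making the rare responses overlap, it also keeps a fraction of order $\min\{1,s/T\}$ of that interval. These two effects together produce the inverse of $g_T$.

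## 4 Query Design: Policies with Limited Rounds

Fix an instance and write

$$
U=\mathrm{OPT}_\infty(\alpha),\qquad \eta=\frac1{2\lambda}<\frac12,\qquad \kappa=10^{-5}.
$$

We delete all models with $c_m>U$. This leaves $U$ unchanged and cannot decrease $\mathrm{OPT}_k(\alpha)$.

### 4.1 Upper Bound Construction

We first identify what the existence of a cheap adaptive policy implies about single queries. For positive vectors $q$ and $p$, not necessarily normalized, define

$$
H(q,p)=\sum_x\big[(1-\eta)q(x)+\eta p(x)-q(x)^{1-\eta}p(x)^\eta\big].
$$

Call $\nu\in\mathbb R_{\ge0}^{\mathcal Y}$ *spread* if $\|\nu\|_1\le1$ and $\|\nu\|_1-\|\nu\|_\infty\ge2/5$.

**Lemma 2 (Reference responses).** Let $\nu$ be spread. Suppose that positive distributions $q_m$ satisfy $\sum_y\nu_yH(q_m,p_{m,y})\le\gamma c_m$ for every $m$. Then $\gamma U\ge\kappa$.

**Lemma 3 (Informative models).** For every $S\subseteq\mathcal Y$ with $|S|\ge2$, there are a model $m$ and a positive distribution $q$ such that:

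(a) $\frac1{|S|}\sum_{y\in S}\big(p_{m,y}(x)/q(x)\big)^\eta\le1-\kappa c_m/U$ for every response $x$;

(b) $\sum_{y,y'\in S}h^2(p_{m,y},p_{m,y'})\ge\kappa|S|^2c_m/U$;

(c) if $S=\{y,y'\}$, then $\sum_x\sqrt{p_{m,y}(x)p_{m,y'}(x)}\le e^{-2\kappa\lambda c_m/U}$.

The sum in (c) is the Chernoff affinity factor of Dean et al. (2026) at tilt $1/2$. Thus any two labels can be compared cheaply in one round. Part (b) lets us separate many labels at once. A fractional plan $w\ge0$ defines a Euclidean pseudometric by

$$
d_w^2(y,y')=\sum_mw_m\,h^2(p_{m,y},p_{m,y'}).
$$

**Lemma 4 (Localization).** For every $A\subseteq\mathcal Y$ and real $n\ge1$, there is a fractional plan $w$ with $C(w)=O(U|A|/n)$ such that each $y\in A$ has at most $n$ labels of $A$, itself included, within distance $2$.

Localization must be repeated about $\lambda$ times to be reliable. Pairwise comparisons avoid this factor, but there are many pairs. The following round uses both tools.

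> **Algorithm 1: Localize and compare.**
> *Input:* a candidate set $A$, a target size $t$, and a neighborhood size $n$.
>
> 1. Take $w$ from Lemma 4. Scale and round it to an integer plan $r$.
> 2. Select pairs at distance at most $2$ so that every set of more than $t$ candidates with diameter at most $2$ contains a selected pair.
> 3. In a single round, execute $r$ and a two-label test for each selected pair.
> 4. Let $\hat y\in A$ maximize the likelihood of the responses to $r$. Return the candidates within distance $1$ of $\hat y$ that lost no test.

**Proposition 1 (One round).** Let $|A|\le s$ and $t\ge1$. One round of cost $O(U\psi(s,t)\log^2L)$ returns at most $t$ labels of $A$. If the true label lies in $A$, it is retained with probability at least $1-\alpha/L$.

Iterating this round along the recursion of Lemma 1 gives the first upper bound.

**Theorem 2 (Few rounds).** For every instance, every $\alpha\le1/4$ and every $k\le\lceil\log_2L\rceil$,

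$$
\mathrm{OPT}_k(\alpha)=O(k\,T_k\log^2L)\,\mathrm{OPT}_\infty(\alpha).
$$

### 4.2 Policies with Many Rounds

Algorithm 1 buys full reliability in every round. With many rounds, it is cheaper to accumulate evidence gradually. Let $P^r_y$ be the joint law of the responses to plan $r$ under label $y$. For a probability vector $\nu$, we measure the progress of $r$ by

$$
\mathcal E(r,\nu)=-\log\sum_x\Big(\sum_y\nu_yP_y^r(x)^\eta\Big)^{1/\eta}\ \ge0.
$$

**Lemma 5 (Efficient batches).** Let $\varepsilon=\kappa/10$. For every probability vector $\nu$ with $\|\nu\|_\infty\le1/2$, there is an integer plan $r$ with $C(r)\le2U$ and

$$
\mathcal E(r,\nu)\ge\varepsilon\max\{1,\ \lambda C(r)/U\}.
$$

The batch makes at least constant progress, which limits the number of rounds. Its progress per unit cost is $\Omega(\lambda/U)$, which limits the budget. The difficulty is that the best next query may depend on responses that are still pending. The proof handles this by taking a coordinatewise median of the reference responses over the pending outcomes.

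**Theorem 3 (Many rounds).** For every instance and every $\alpha\le1/4$:

(a) some policy with $O(\lambda\log L)$ rounds and budget $O(\log L)\,\mathrm{OPT}_\infty(\alpha)$ has statewise error at most $\alpha$;

(b) there is an absolute constant $C_0$ such that, whenever $C_0\log L\le k\le\min\{L,\lambda\}$,

$$
\mathrm{OPT}_k(\alpha)=O\Big(\frac{\min\{L,\lambda\}}k\log^2L\Big)\mathrm{OPT}_\infty(\alpha).
$$

### 4.3 Tightness of the Trade-off

The lower and upper bounds combine into our main result.

**Theorem 4 (Rounds, cost and reliability).** There are absolute constants $c,C>0$ such that, for all $L\ge2$, $k\ge1$ and $0<\alpha\le1/4$,

$$
\frac{c}{\log^2L}\Big(1+\frac{T_k}k\Big)\ \le\ G_k(L,\alpha)\ \le\ C\log^4L\,\Big(1+\frac{T_k}k\Big).
$$

In particular, $G_k(L,\alpha)=O(\log^4L)$ once $k\ge\log_2L+\min\{L,\lambda\}$. Conversely, $G_k(L,\alpha)\le R$ requires $k=\Omega\big(\min\{L,\lambda\}/(R\log^2L)\big)$.

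The number of labels and the tolerance cannot be assessed separately. Up to logarithms, a second round lowers the worst-case ratio from $L$ to $L^{1/2}$ at constant tolerance. When $\lambda\ge L^2$, it lowers the ratio from $L^2$ to $L^{4/3}$, and no bounded number of further rounds brings it below $L$.

## 5 Conclusion

We have determined, up to powers of $\log L$, the worst-case cost of restricting a multi-LLM classifier to $k$ rounds under a hard budget and a common statewise tolerance. Localization combined with a sparse tournament attains the bound for few rounds, and gradual accumulation of evidence attains it for many. In the worst case, the number of rounds needed to approach full adaptivity is about the smaller of $L$ and $\log(1/\alpha)$.

The hard instances are synthetic. They have exponentially many models and alphabets of size $O(L^2)$, so a particular pool of LLMs may have a much smaller gap. The exact logarithmic factors, the dependence on the number of models, label-specific tolerances, and efficient construction of the batches in Lemma 5 are not settled here.

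---

# Appendices

## A Proofs for Section 3

### A.1 Proof of Lemma 1

The iterate $g_T^{\circ k}(1)$ increases continuously and strictly from $0$ to $\infty$ as $T$ grows, and it is at most $1$ for $T\le1$. Hence it equals $L$ at a unique $T>1$.

Using the first branch of $g_T$ at every step gives the value $T^{1-2^{-k}}$. Using the second branch $i$ times and then the third gives

$$
(T^2/\lambda)^{1-2^{-i}}(T/\lambda)^{k-i},\qquad 1\le i\le k.
$$

By monotonicity, $g_T^{\circ k}(1)$ is at least each of these $k+1$ values. It also equals one of them:

- If $1\le T\le\lambda$, the first branch is largest for $t\le T$, and the iterates remain at most $T$.
- If $T\ge\lambda$, the second branch is largest for $t\le\lambda$ and the third is largest for $t\ge\lambda$. Once an iterate reaches $\lambda$, all later ones are at least $\lambda$.

Setting each value equal to $L$ and taking the smallest solution gives (1).

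If $T_k\le\lambda$, the first case shows that $L\le T_k$. This proves the lower estimate. Using only the first branch, or only the third, gives $T_k\le L^{1+1/(2^k-1)}\le L^{1+1/k}$ and $T_k\le\lambda L^{1/k}$. ∎

### A.2 Proof of Theorem 1

The ratio is always at least $1$, and $T_k\le L^2$. We may therefore assume $L\ge16$. Let $N=2^\ell$ be the largest power of two not exceeding $L$, and let $\mathcal Y_0$ be a linearly ordered set of $N$ labels.

**Construction.** Fix $\theta\in(0,1/3]$. For each $S\subseteq\mathcal Y_0$ with $|S|\ge2$, suppose we are given a family $\mathcal F_S$ of at most $N^2$ subsets of $S$, each of size at least $\theta|S|$. Let $\operatorname{med}(S)$ be the $\lfloor|S|/2\rfloor$th smallest element of $S$. Introduce a unit-cost model $S$ with two kinds of responses:

- The two *common* responses state whether the label is at most $\operatorname{med}(S)$. Each rules out the labels on the other side.
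- Each $F\in\mathcal F_S$ is a *rare* response, which rules out the labels in $F$.

Under $y\in\mathcal Y_0$, each rare response that does not rule out $y$ has probability $N^{-5}$. The remaining mass, at least $1-N^{-3}$, goes to the correct common response. A label outside $\mathcal Y_0$ is announced by a symbol of its own. To make all probabilities positive, the response is then replaced by a uniformly random symbol with probability $\delta=\alpha/L^4$.

**Lemma 6.** Every such instance has the following properties.

(a) $\mathrm{OPT}_\infty(\alpha)=O(\theta^{-1}\log L)$.

(b) $\mathrm{OPT}_k(\alpha)\ge L^{1/k}/8$.

(c) Let $\lambda>2\log(2L)$ and $B\le N^2$. Suppose that every deterministic $k$-round policy with at most $B$ queries has a transcript of common and rare responses that leaves two labels of $\mathcal Y_0$ not ruled out and contains at most $\lambda/(10\log L)$ rare responses. Then $\mathrm{OPT}_k(\alpha)>B$.

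*Proof.* (a) Start from $S=\mathcal Y_0$, query model $S$, and delete the labels ruled out. Stop when at most one label remains or an outside label is announced. Every common or rare response removes at least a fraction $\theta$ of $S$. The policy thus uses at most $\min\{N,\ 1+\theta^{-1}\log N\}$ queries. It errs only if a response was replaced, which has probability at most $N\delta\le\alpha$.

(b) Consider a policy with at most $B$ queries, where $(B+1)^k\le N/2$, and fix its seed. The thresholds of one round cut $\mathcal Y_0$ into at most $B+1$ intervals. Hence at most $(B+1)^k$ transcripts arise from correct common responses. The average success probability over $\mathcal Y_0$ is then at most $1/2+B(N^{-3}+\delta)<3/4$. It follows that $\mathrm{OPT}_k(\alpha)+1>(N/2)^{1/k}\ge L^{1/k}/4$. Now use $\mathrm{OPT}_k(\alpha)\ge1$.

(c) Under either surviving label, the transcript has probability at least

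$$
(1-\delta)^B(1-N^{-3})^B\,N^{-\lambda/(2\log L)}\ \ge\ \tfrac12e^{-\lambda/2}.
$$

The output is wrong for one of the two. Thus $\sum_yP_e(y)\ge\frac12e^{-\lambda/2}>L\alpha$ for every seed, and also after averaging over seeds. ∎

We will use the following *affine instance* twice. Identify $\mathcal Y_0$ with $\mathbb F_2^\ell$ in lexicographic order. Call an affine function $\varphi:\mathbb F_2^\ell\to\mathbb F_2$ *admissible* for $S$ if $|S\cap\varphi^{-1}(1)|\ge|S|/8$. Let $\mathcal F_S$ consist of the sets $S\cap\varphi^{-1}(1)$ with $\varphi$ admissible. There are at most $2N$ of them, $S$ itself is one, and $\theta=1/8$.

Write $T=T_k$. There are three cases.

**Case 1: $\lambda\le2\log(2L)$.** Lemma 1 gives $T=O(L^{1/k}\log L)$. By Lemma 6(a,b), the affine instance has ratio $\Omega(T/\log^2L)$.

**Case 2: $\lambda>2\log(2L)$ and $T\le16\min\{L,\lambda\}$.** If $k>L/16$, then $T/k=O(1)$ and there is nothing to prove. Otherwise, identify $\mathcal Y_0$ with the field $\mathbb F_N$. Fix a subset $D$ of size $\lfloor N/(4k)\rfloor$, and put $\pi=|D|/N\in[\frac1{8k},\frac1{4k}]$.

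A *block* is a set $aD+b$ with $a\ne0$. When $(a,b)$ is uniform, the block contains any given label with probability $\pi$ and any given pair with probability at most $\pi^2$.

Let $\mathcal F_S$ contain each intersection of $S$ with a block that has size at least $\pi|S|/2$. Add one fixed subset $S^\circ\subseteq S$ of size $\lceil\pi|S|/2\rceil$. Then $|\mathcal F_S|\le N^2$ and $\theta=\pi/2$, so $\mathrm{OPT}_\infty(\alpha)=O(k\log L)$.

Take a deterministic $k$-round policy with at most $B=\min\{N/12,\ \lambda/(10\log L)\}$ queries. In round $j$, draw a fresh random block $J_j$. Answer a query to model $S$ with $S\cap J_j$ if that set is large enough, and with $S^\circ$ otherwise.

The size $|S\cap J_j|$ has mean $\pi|S|$ and variance at most $\pi|S|$. By Chebyshev's inequality, the expected number of labels that one query rules out through $S^\circ$ is at most

$$
\Big(1+\frac{\pi|S|}2\Big)\min\Big\{1,\frac4{\pi|S|}\Big\}\le3.
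$$

The $k$ blocks cover at most $N/4$ labels. Hence some transcript rules out at most $N/4+3B\le N/2$ labels. Lemma 6(c) gives $\mathrm{OPT}_k(\alpha)>B=\Omega(T/\log L)$, as required.

**Case 3: $\lambda>2\log(2L)$ and $T>16\min\{L,\lambda\}$.** Use the affine instance, and set

$$
B=\frac{T}{4096\,k\log L}\le N^2.
$$

By Lemma 6(a), it suffices to verify the hypothesis of Lemma 6(c) for this $B$.

*Choice of parameters.* Let $\rho\ge0$ be the least integer with $2^\rho\ge40kB\log L/\lambda$. Put $s_0=N$. For $j=1,\dots,k$, let $d_j\ge1$ be the least integer with $s_{j-1}2^{d_j}\ge128B$, and put $s_j=s_{j-1}2^{-\rho-d_j}$. Minimality gives

$$
2^{-\rho}\ge\min\{1,32\lambda/T\},\qquad 2^{-d_j}\ge\min\{1/2,\ 16s_{j-1}/T\}.
$$

The inverse of $g_T$ is $f(s)=\min\{s^2/T,\ \lambda s^2/T^2,\ \lambda s/T\}$. Therefore

$$
s_j\ge\min\{s_{j-1}/2,\ 16f(s_{j-1})\}.
$$

Let $t_0=L$ and $t_j=f(t_{j-1})$, so that $t_k=1$. The case assumption gives $f(t)\le t/16$ for $t\le L$. Also $f(t/2)\ge f(t)/4$. Hence $s_{j-1}\ge t_{j-1}/2$ implies $s_j\ge4t_j$. Since $s_0\ge t_0/2$, we obtain $s_k\ge4$. In particular, $k\rho\le\ell$.

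*The adversary.* Fix a deterministic $k$-round policy with at most $B$ queries. Draw $y^*\in\mathbb F_2^\ell$ uniformly. For round $j$, draw $d_j$ independent uniform linear functionals $a_{j,i}$, and put $\varphi_{j,i}(x)=a_{j,i}(x-y^*)$. Let $I_j$ be the interval of labels that share their first $j\rho$ bits with $y^*$. Answer a round-$j$ query to model $S$ as follows.

1. If the same common response is correct for all labels in $I_j$, give it.
2. Otherwise, give $S\cap\varphi_{j,i}^{-1}(1)$ for the first admissible $\varphi_{j,i}$.
3. If none is admissible, give $S$.

Let $V_j$ record the intervals and affine functions of the first $j$ rounds. It determines the transcript through round $j$ and the queries of round $j+1$. Given $V_j$, the label $y^*$ is uniform on the set $A_j$ of points of $I_j$ at which all recorded functions vanish. This is an affine subspace of size at least $s_j$.

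*The label $y^*$ is rarely ruled out.* Only rule 3 can rule out $y^*$, and only when $y^*\in S$. Write $\sigma=|S|$. Given $V_{j-1}$, the event $y^*\in S$ has probability at most $\sigma/s_{j-1}$.

Condition further on the value of $y^*\in S$. Then $|S\cap\varphi_{j,i}^{-1}(1)|$ is a sum of $\sigma-1$ pairwise independent fair bits. By Chebyshev's inequality, it is below $\sigma/8$ with probability at most $4/(\sigma-1)$. If $\sigma\le8$, it is below $\sigma/8$ only when it is zero, which has probability at most $1/2$. Thus each $\varphi_{j,i}$ is inadmissible with probability at most $\min\{1/2,8/\sigma\}$, independently over $i$. The query rules out $y^*$ with conditional probability at most

$$
\frac{\sigma}{s_{j-1}}\cdot\frac8\sigma\cdot2^{-(d_j-1)}\le\frac1{8B}.
$$

Summing over queries, $y^*$ is ruled out with probability at most $1/8$. Because $y^*$ is uniform on $A_k$ given $V_k$, the expected fraction of $A_k$ that is ruled out is at most $1/8$. With probability at least $3/4$, at least half of $A_k$ survives. This leaves at least two labels.

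*There are few rare responses.* A round-$j$ query to $S$ receives a rare response only if $\operatorname{med}(S)\in I_j$. Let $Z_j$ count the vectors whose first $j\rho$ bits are zero and which are annihilated by all functionals drawn before round $j$. At most $Z_j$ points of $A_{j-1}$ share any given prefix of length $j\rho$. Therefore

$$
\Pr(\operatorname{med}(S)\in I_j\mid V_{j-1})\le Z_j/s_{j-1},\qquad \mathbb EZ_j\le1+s_{j-1}2^{-\rho}\le2s_{j-1}2^{-\rho}.
$$

Each round has at most $B$ queries. The expected number of rare responses is thus at most $2kB2^{-\rho}\le\lambda/(20\log L)$. With probability at least $1/2$, there are at most $\lambda/(10\log L)$ of them.

The two favorable events intersect, so Lemma 6(c) applies. ∎

## B Proofs for Section 4

We first record some properties of $H$. Each summand is nonnegative, convex in $q(x)$, and zero at $q(x)=p(x)$. As a function of $\eta\in[0,1]$, it is concave, vanishes at both endpoints, and equals $\frac12(\sqrt{q(x)}-\sqrt{p(x)})^2$ at $\eta=1/2$. Since $\eta<1/2$,

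$$
\eta\,h^2(q,p)\le H(q,p)\le h^2(q,p). \tag{2}
$$

For a probability vector $\mu$ on labels, define

$$
u_{m,\mu}(x)=\Big(\sum_y\mu_yp_{m,y}(x)^\eta\Big)^{1/\eta}.
$$

Its total mass is $Z=e^{-\mathcal E(e_m,\mu)}$. Direct substitution gives

$$
\sum_y\mu_yH(u_{m,\mu},p_{m,y})=\eta(1-Z),\qquad \sum_y\mu_yH(u_{m,\mu}/Z,\,p_{m,y})=1-Z^\eta. \tag{3}
$$

### B.1 Proof of Lemma 2

Suppose that $\gamma U<\kappa$. Run an optimal adaptive policy, but draw each response of model $m$ from $q_m$. Let $Q$ be the resulting law of the seed and the transcript $(m_t,X_t)_t$. For each label $y$, put

$$
\xi_t=\big(p_{m_t,y}(X_t)/q_{m_t}(X_t)\big)^\eta,\qquad b_t=H(q_{m_t},p_{m_t,y}).
$$

Given the past, $1-\xi_t$ has mean $b_t$. Since $2\eta\le1$, the conditional mean of $\xi_t^2$ is at most $1$. Hence the conditional mean of $(1-\xi_t)^2$ is at most $2b_t$. Define

$$
A=\sum_tb_t,\qquad M=\sum_t(1-\xi_t-b_t),\qquad V=\sum_t(1-\xi_t)^2.
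$$

The sum $M$ is a martingale with a bounded number of steps, so $\mathbb E_QM^2\le\mathbb E_QV\le2\mathbb E_QA$. The hard budget gives $\sum_y\nu_yA\le\gamma U$ on every transcript.

Integrate against $\nu\otimes Q$, whose mass is at most $1$. The integral of $W=A+|M|+V$ is at most $3\kappa+\sqrt{2\kappa}$. Thus $\{W>1/8\}$ has measure less than $0.04$.

Where $W\le1/8$, every $\xi_t$ is at least $1/2$, so $-\log\xi_t\le(1-\xi_t)+(1-\xi_t)^2$. Summing gives $-\sum_t\log\xi_t\le1/8$. The likelihood ratio of label $y$ to $Q$ is then at least $e^{-1/(8\eta)}=\alpha^{1/4}$.

Because $\nu$ is spread, the event that the output differs from $y$ has measure at least $0.4$. Consequently,

$$
\alpha\ge\sum_y\nu_yP_e(y)\ge0.36\,\alpha^{1/4}.
$$

This is impossible, since $\alpha^{3/4}\le4^{-3/4}<0.36$. ∎

### B.2 Proof of Lemma 3

Let $\nu$ be uniform on $S$; it is spread. Let $Z_m$ be the mass of $u_{m,\nu}$, and put $q_m=u_{m,\nu}/Z_m$. By (3) and Lemma 2, some model satisfies $1-Z_m^\eta\ge\kappa c_m/U$. With $q=q_m$, the left side of (a) equals $Z_m^\eta$ for every $x$. This proves (a).

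For (b), fix $y'\in S$. Multiply (a) by $q(x)^\eta p_{m,y'}(x)^{1-\eta}$ and sum over $x$. Hölder's inequality gives

$$
\frac1{|S|}\sum_{y\in S}H(p_{m,y'},p_{m,y})\ge\kappa c_m/U.
$$

Apply (2) and sum over $y'$.

For (c), part (a) and the arithmetic–geometric mean inequality give $\sqrt{p_{m,y}(x)p_{m,y'}(x)}\le q(x)(1-\kappa c_m/U)^{1/\eta}$. Sum over $x$. ∎

### B.3 Proof of Lemma 4

Put $\beta=n/289$. Let $w\ge0$ minimize the convex, coercive function

$$
\sum_{y,y'\in A,\ y\ne y'}\big(1+d_w^2(y,y')\big)^{-3}+3\kappa\beta^2\,C(w)/U.
$$

The optimality conditions say that, for every $m$,

$$
\sum_{y,y'\in A}\frac{h^2(p_{m,y},p_{m,y'})}{(1+d_w^2(y,y'))^4}\le\kappa\beta^2c_m/U, \tag{4}
$$

with equality when $w_m>0$.

**Neighborhood sizes.** Let $S=\{y'\in A:d_w^2(y,y')\le v\}$. Squared distances within $S$ are at most $4v$. If $|S|\ge2$, combining Lemma 3(b) with (4) gives $|S|\le\beta(1+4v)^2$. Taking $v=4$ proves the required size bound. In all cases, the number $N_y(v)$ of labels other than $y$ in $S$ satisfies $N_y(v)\le16\beta(1+v)^2$.

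**Cost.** Multiply (4) by $w_m$ and sum over $m$. Then

$$
\frac{\kappa\beta^2C(w)}U\le\sum_{y\ne y'}\big(1+d_w^2(y,y')\big)^{-3}=\sum_{y\in A}\int_0^\infty\frac{3N_y(v)}{(1+v)^4}\,dv\le48\beta|A|.
$$

Hence $C(w)=O(U|A|/n)$. ∎

### B.4 Proofs of Proposition 1 and Theorem 2

**Rounding the localization plan.** Take $w$ from Lemma 4, and let $z=2\log(6L^3/\alpha)=O(\lambda\log L)$. Draw the $r_m$ independently from Poisson distributions with means $zw_m$. The affinity of two labels under $r$ is

$$
\sum_x\sqrt{P_y^r(x)P_{y'}^r(x)}=\prod_m\Big(1-\tfrac12h^2(p_{m,y},p_{m,y'})\Big)^{r_m}.
$$

Its expectation is $e^{-zd_w^2(y,y')/2}$. By Markov's inequality, we can fix $r$ so that $C(r)\le3zC(w)$ and the affinities of pairs at distance more than $1$ sum to at most $3L^2e^{-z/2}=\alpha/(2L)$.

Under $y$, the probability that $y'$ has likelihood at least that of $y$ is bounded by their affinity. Thus $\hat y$ is within distance $1$ of the true label, except with probability $\alpha/(2L)$. This part costs $O(U\log L\cdot\lambda s/n)$.

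**Selecting comparisons.** The graph joining candidates at distance at most $2$ has at most $sn/2$ edges. Let $\tau=\lfloor t\rfloor$, and keep each edge independently with probability $p=\min\{1,4\log L/\tau\}$. If $p<1$, the expected number of cliques of size $\tau+1$ with no kept edge is at most

$$
L^{\tau+1}e^{-p\tau(\tau+1)/2}=L^{-(\tau+1)}\le1/4.
$$

If $p=1$, there is no such clique. With probability at least $1/2$, at most $psn$ edges are kept. We can therefore fix $O(sn\log L/t)$ pairs that satisfy step 2.

By Lemma 3(c) and $c_m\le U$, a two-label test with error at most $\alpha/(2L^2)$ under either label costs $O(U\log L)$. The true label loses some test with probability at most $\alpha/(2L)$. The returned set has diameter at most $2$ and contains no selected pair, so its size is at most $t$. The comparisons cost $O(U\log^2L\cdot sn/t)$.

**Choosing $n$.** Three choices give the three terms of $\psi(s,t)$, each multiplied by $O(U\log^2L)$:

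- Taking $w=0$ and $n=s$ removes the localization cost and gives $s^2/t$.
- Taking $n=\sqrt{\lambda t}$ balances the two costs and gives $s\sqrt{\lambda/t}$.
- Taking $n=t$ makes comparisons unnecessary and gives $\lambda s/t$.

This proves Proposition 1.

For Theorem 2, let $T=T_k$ and $t_j=g_T^{\circ(k-j)}(1)$. Then $t_0=L$, $t_k=1$ and $\psi(t_{j-1},t_j)=T$. Every $t_j$ is at least $1$. In round $j$, apply Proposition 1 with $(s,t)=(t_{j-1},t_j)$. Output the last candidate, or an arbitrary label if none remains. The error is at most $k\alpha/L\le\alpha$, and the budget is $O(kTU\log^2L)$. ∎

### B.5 Proof of Lemma 5

Put $\gamma=\varepsilon\lambda/U$. Call model $m$ *expensive* if $\gamma c_m\ge\varepsilon$, and *cheap* otherwise. If an expensive model has $\mathcal E(e_m,\nu)\ge\gamma c_m$, take $r=e_m$. Assume from now on that none does.

It suffices to prove the following claim: whenever $\mathcal E(r,\nu)<\varepsilon$, some model $m$ satisfies

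$$
\mathcal E(r+e_m,\nu)\ge\mathcal E(r,\nu)+\gamma c_m.
$$

Indeed, start from $r=0$ and add such queries until $\mathcal E(r,\nu)\ge\varepsilon$. The inequality $\mathcal E(r,\nu)\ge\gamma C(r)$ holds throughout. Before the last addition, the cost is below $U/\lambda$, so the final cost is at most $2U$.

Suppose that the claim fails for $r$, and write $\mathcal E=\mathcal E(r,\nu)$.

**Tilting the pending responses.** For an outcome $x$ of $r$, define

$$
Q(x)=e^{\mathcal E}\Big(\sum_y\nu_yP^r_y(x)^\eta\Big)^{1/\eta},\qquad \xi_y(x)=\Big(\frac{P^r_y(x)}{Q(x)}\Big)^\eta,\qquad \nu^x_y=e^{\eta\mathcal E}\nu_y\xi_y(x).
$$

Both $Q$ and $\nu^x$ are probability vectors. Conditional independence of the responses gives

$$
\mathbb E_{x\sim Q}\,e^{-\mathcal E(e_m,\nu^x)}=e^{-(\mathcal E(r+e_m,\nu)-\mathcal E)}\ge1-\gamma c_m.
$$

Using the first identity in (3) and $\nu^x_y\ge\nu_y\xi_y(x)$, we obtain, for every $m$,

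$$
\sum_y\nu_y\,\mathbb E_Q\big[\xi_y(x)\,H(u_{m,\nu^x},p_{m,y})\big]\le\eta\gamma c_m. \tag{5}
$$

**Stable labels.** Call $y$ *stable* if $Q(\xi_y<1/2)\le1/4$. As in B.1, $\mathbb E_Q(1-\xi_y)^2\le2(1-\mathbb E_Q\xi_y)$. Hence

$$
\sum_y\nu_y\mathbb E_Q(1-\xi_y)^2\le2(1-e^{-\eta\mathcal E})\le\varepsilon.
$$

An unstable label has $\mathbb E_Q(1-\xi_y)^2\ge1/16$. The unstable labels therefore have $\nu$-mass at most $16\varepsilon$. The restriction $\nu'$ of $\nu$ to the stable labels is spread.

**Taking medians.** For each symbol $a$ of model $m$, let $\bar u_m(a)$ be a median of $u_{m,\nu^x}(a)$ under $x\sim Q$. Fix a stable $y$. The $a$th summand of $H(\cdot,p_{m,y})$ increases as its argument moves away from $p_{m,y}(a)$. With $Q$-probability at least $1/2$, its value at $u_{m,\nu^x}(a)$ is thus at least its value at $\bar u_m(a)$. With probability at least $1/4$, we also have $\xi_y(x)\ge1/2$. Summing over $a$ and $y$ and using (5) gives

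$$
\sum_y\nu'_yH(\bar u_m,p_{m,y})\le8\eta\gamma c_m. \tag{6}
$$

**Normalizing.** Let $m$ be cheap, and let $Z$ be the mass of $\bar u_m$. By (2) and the triangle inequality, $H(\bar u_m,p_{m,y})\ge\eta(1-\sqrt Z)^2$. Then (6) gives $(1-\sqrt Z)^2\le8\varepsilon/(1-16\varepsilon)$, so $Z\ge1/2$.

Put $q_m=\bar u_m/Z$. Since $(1-\eta)Z+\eta\ge Z^{1-\eta}$,

$$
H(\bar u_m,p_{m,y})\ge Z^{1-\eta}H(q_m,p_{m,y})\ge\tfrac12H(q_m,p_{m,y}).
$$

Thus $\sum_y\nu'_yH(q_m,p_{m,y})\le16\eta\gamma c_m$.

For an expensive $m$, let $q_m$ be the normalization of $u_{m,\nu}$. The second identity in (3) bounds the same sum by $\eta\mathcal E(e_m,\nu)\le\eta\gamma c_m$.

Lemma 2 now gives $\kappa\le16\eta\gamma U=8\varepsilon$. This contradicts $\varepsilon=\kappa/10$. ∎

### B.6 Proof of Theorem 3

**Part (a).** Let $P_y$ be the likelihood of the responses so far under label $y$, and define

$$
\Phi=\Big(\sum_{\{y,y'\}}(P_yP_{y'})^{\eta/2}\Big)^{1/\eta},
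$$

where the sum is over unordered pairs of distinct labels. Let $\nu$ be the law of a uniform element of a pair drawn with probability proportional to $(P_yP_{y'})^{\eta/2}$. Then $\|\nu\|_\infty\le1/2$.

In the next round, execute the plan $r$ from Lemma 5. By the arithmetic–geometric mean inequality, the updated potentials satisfy

$$
\sum_x\Phi_{\mathrm{new}}(x)\le\Phi\sum_x\Big(\sum_y\nu_yP_y^r(x)^\eta\Big)^{1/\eta}=\Phi\,e^{-\mathcal E(r,\nu)}. \tag{7}
$$

Stop when the sum of the values $\mathcal E(r,\nu)$ reaches $\Lambda=\lambda(1+4\log L)$, and output a maximum-likelihood label $\hat y$. By Lemma 5, this takes at most $\Lambda/\varepsilon+1$ rounds and costs at most $\Lambda U/(\varepsilon\lambda)+2U$.

Initially, $\Phi\le L^{2/\eta}=e^{4\lambda\log L}$. Applying (7) down the finite policy tree shows that the final potentials sum to at most $e^{4\lambda\log L-\Lambda}=\alpha$. On each final transcript,

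$$
\sum_{y\ne\hat y}P_y\le\sum_{y\ne\hat y}\sqrt{P_yP_{\hat y}}\le\Phi.
$$

Hence $\sum_yP_e(y)\le\alpha$.

**Part (b), the bound in terms of $\lambda$.** Let $C_1\ge2$ be a constant such that part (a) uses at most $C_1\lambda\log L$ rounds. Put $\lambda'=k/(C_1\log L)$. For large enough $C_0$, we have $2\le\lambda'\le\lambda$.

Part (a) at tolerance $e^{-\lambda'}$ gives a $k$-round policy with budget $O(U\log L)$. Run $J=\lceil8\lambda/\lambda'\rceil$ independent copies in parallel and take a plurality vote. The error is at most $2^Je^{-\lambda'J/2}\le e^{-\lambda'J/8}\le\alpha$. The budget is $O(U\lambda\log^2L/k)$.

**Part (b), the bound in terms of $L$.** We first describe a batch for a group $S$ of $\sigma\ge2$ labels. Take $m$ and $q$ from Lemma 3, and query model $m$ exactly $\lceil U/(\sigma c_m)\rceil$ times. For $y\in S$, put

$$
v_y=\eta\sum_t\log\frac{q(X_t)}{p_{m,y}(X_t)},\qquad z_y=\min\{1,v_y^+\}.
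$$

If the batch costs $c$, then for every outcome

$$
\sum_{y\in S}z_y\ge\kappa\max\Big\{1,\frac{\sigma c}{2U}\Big\}. \tag{8}
$$

To see this, suppose first that there is one query. Then $c_m\ge U/\sigma$ and $z_y\ge1-e^{-v_y}$, so Lemma 3(a) gives $\sum_yz_y\ge\kappa\sigma c_m/U$. If there are several queries, then $U/\sigma\le c\le2U/\sigma$. Lemma 3(a) and $-\log\xi\ge1-\xi$ give $\sum_yv_y\ge\kappa$, and hence $\sum_yz_y\ge\kappa$. This proves (8).

When $y$ is the true label, we also have

$$
\mathbb E\,e^{z_y/\eta}\le1+\mathbb E\,e^{v_y/\eta}=2. \tag{9}
$$

Now fix an integer $b\ge2$ and give every label an initial score of zero. While $s\ge2$ candidates remain, partition them into $\max\{1,\lfloor s/b\rfloor\}$ groups, each of size at least $\min\{b,s\}$. Run all group batches in one round, and add $z_y$ to the score of $y$. Delete labels whose score reaches $1$. At the end, output the remaining candidate, or an arbitrary label if none remains.

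Let $\Psi$ be the sum of $2-\text{score}$ over the candidates, so $s\le\Psi\le2s$. A round lowers $\Psi$ by some $\Delta\ge\sum_yz_y$. There are at least $s/(2b)$ groups, so (8) gives $\Delta\ge\kappa\Psi/(4b)$. The procedure therefore ends within $O(b\log L)$ rounds. By (8) again, a round costs at most

$$
\frac{2U\Delta}{\kappa\min\{b,s\}}\le\frac{2U}\kappa\Big(\frac\Delta b+\frac{2\Delta}\Psi\Big).
$$

Over all rounds, $\sum\Delta\le2L$ and $\sum\Delta/\Psi\le1+\log L$. The budget is thus $O(U(L/b+\log L))$.

For large enough $C_0$, we can choose $b\ge2$ of order $k/\log L$ so that at most $k$ rounds are used. Since $k\le L$, the budget is $O(UL\log L/k)$. By (9) and Markov's inequality, the true label is deleted with probability at most $2^ke^{-2\lambda}$. This is at most $\alpha$ because $k\le\lambda$.

Taking the cheaper of the two policies proves (b). ∎

### B.7 Proof of Theorem 4

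The lower bound follows from Theorem 1 and $G_k\ge1$.

For the upper bound, let $k_0=\lceil\log_2L\rceil$ and $\mu=\min\{L,\lambda\}$. If $k\le k_0$, Theorem 2 gives

$$
G_k=O(kT_k\log^2L)=O\big((T_k/k)\log^4L\big).
$$

If $k>k_0$, put $k'=\lfloor\min\{k,\mu\}\rfloor\ge1$. By Lemma 1, $\mu/k'\le2(1+T_k/k)$.

- If $k'\ge C_0\log L$, Theorem 3(b) gives $G_k\le G_{k'}=O((\mu/k')\log^2L)$.
- If $k'<C_0\log L$, Theorem 2 and $T_{k_0}\le2\mu$ give $G_k\le G_{k_0}=O(\mu\log^3L)=O((\mu/k')\log^4L)$.

The last two statements of the theorem follow from Lemma 1, which gives $T_k\ge\mu$ for all $k$ and $T_k\le2\mu$ for $k\ge\log_2L$. ∎
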